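# What Prototypes Can Teach: The Exact Statistical Limit of Federated Learning with Private Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract**—Prototype-based federated learning (FL) lets clients with different networks collaborate through class-mean embeddings, with the aim of reducing the labeled data needed at each site. This paper determines how much can be saved. For clients with privately initialized, isotropic first layers, the best error over all aggregation rules and federation sizes equals the Bayes error of a lone learner who knows the population of tasks but sees randomly rotated inputs. A one-round variant of softmax prototype aggregation attains this limit without knowing the population. FedProto clients with private one-layer networks can attain it too, because a server can make them emulate every protocol in the class. For Lipschitz tasks we find the minimax rate up to absolute constants. It is the rate of pooled data plus $k\sqrt{\log n/n}$, where $k$ is the input dimension of the first layer and $n$ is the local sample size. Collaboration can therefore save exponentially many samples, but no number of peers removes the second term. For two symmetric Gaussian classes, its gain is exactly zero.

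## I. Introduction

Wi-Fi sensing systems infer occupancy and activity from channel state information (CSI). Every room alters the channel differently, so each deployment needs new labeled measurements. FL promises to spread this cost over many sites.

Model averaging is unavailable when devices run different networks. Prototype methods instead exchange the mean embedding of each class [2], [3]. FedAPA, proposed by Guo, Mao and Ho [1], personalizes the exchange through adaptive prototype aggregation (APA), which weights peers by a softmax of cosine similarities.

The analyses in [1], [2] bound the gradient of the local objective. Such bounds do not measure what peers contribute: the coupling term in [1, Theorem 2] is smallest when the prototype loss is switched off. They leave open how much site-specific data prototypes can replace, and how much a better aggregation rule could add.

We answer both questions. Our contributions are as follows:

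- We identify the optimal error of prototype exchange for every population of environments with nonatomic inputs. A set-wise form of APA attains it (Theorem 1).
- We show that changing only the server lets plain FedProto clients emulate every protocol in the class, without sharing any weight (Theorem 2).
- We derive the minimax rate for every number of clients, including its logarithmic factor (Theorem 3).
- We prove that collaboration is useless for symmetric Gaussian classes. Under a standard cryptographic assumption, no fixed polynomial number of local samples suffices for efficient protocols (Theorems 4 and 5).

**Table I. Main notation.**

| Symbol | Meaning |
|---|---|
| $N,\ \mathcal C$ | Number of clients; finite label set |
| $n$ | Sample size of client 1 |
| $X\in\mathbb R^{k\times L},\ D=kL$ | Input; its total dimension |
| $W,\ \mathbf r(X)\in\mathbb R^d$ | First layer; embedding |
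| $n_i^c,\ \mathbf p_i^c,\ \mathbf q_i^c$ | Class count; uploaded prototype; returned prototype |
| $G$ | Closed subgroup of the orthogonal group $O(k)$ |
| $\Pi$ | Population of environments |

Section II discusses earlier work, and Section III states the problem. Section IV describes two protocols. Section V gives the results, and Section VI evaluates one bound numerically. Sections VII and VIII cover limitations and conclusions. Appendix A contains the proofs.

## II. Related Works

### A. Prototype-Based FL

FedProto [2] averages prototypes, FedTGP [3] trains them at the server, and FedAPA [1] weights them by similarity. FedSAF [4] and FedTopo [5] observe that clients disagree about embedding coordinates, and align class relations instead. The obstruction studied here concerns input coordinates, so it also applies to those methods. We know of no earlier characterization of the best error attainable by prototype exchange.

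### B. Lower Bounds from Symmetry

Ng [6] showed that rotation invariance limits a single learner. Li, Zhang and Arora [7] obtained an $\Omega(k^2)$ sample bound using quadratic forms. Abbe and Boix-Adserà [8] derived computational consequences of symmetry. Warmuth et al. [9] and Ghosh et al. [10] bound invariant learners by the Bayes risk of a randomly rotated problem.

Theorem 1(a) is this symmetrization argument, with the observation that it survives arbitrary interaction with peers. Our main additions are the matching protocols, the emulation theorem and the sharp rate. The hard instance behind that rate is an oscillating version of the quadratic forms in [7].

### C. Personalized FL and Multi-Task Learning

Minimax bounds for personalization [13] and aggregation through kernel mean embeddings [14] assume common coordinates. Our upper bound in Theorem 3 follows the multi-task method of Baxter [11] and of Ben-David and Schuller [12], who study tasks related by transformations. In our setting the transformations are created by initialization, even when all clients have the same task. The analysis of APA uses Robbins' empirical Bayes idea of counting datasets with one extra observation [15].

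## III. Preliminaries and Problem Statement

### A. Inputs and First Layers

The first layer maps $X\in\mathbb R^{k\times L}$ to $WX$. The CSI windows of [1] have 242 subcarriers and 1,000 packets. An encoder that applies a linear map to each packet has $k=242$. A fully connected encoder has $k=242{,}000$ and $L=1$. With a frozen backbone, $X$ denotes the backbone's output.

### B. The Value of Collaboration

Each client $i$ independently draws a distribution $P_i$ from a population $\Pi$, and then draws i.i.d. labeled samples from $P_i$. This allows arbitrary feature and label skew. When $\Pi$ is a point mass, we write $P$ in its place.

A protocol $\mathcal A$ is a finite sequence of measurable local steps and message exchanges. Let $\operatorname{err}(\mathcal A;\Pi)$ be the probability that client 1 mislabels a fresh sample $(X_0,y_0)\sim P_1$.

Let $(X_l,y_l)_{l\le n}$ be the data of client 1, and let $g$ be an independent Haar-distributed element of $G$. Our benchmark is

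$$
R_n(\Pi,G)=\inf_{\psi}\ \Pr\Big[\psi\big(gX_0,(gX_l,y_l)_{l\le n}\big)\ne y_0\Big]. \tag{1}
$$

The predictor $\psi$ may depend on $\Pi$, but it does not see $g$ and has no peers.

## IV. Two Prototype Protocols

### A. Set-Wise APA

Partition $[-b,b)^D$ into dyadic cubes of side $2^{-b}$, and add one cell for the complement. Let $d$ be the number of cells.

**Algorithm 1: Set-wise APA**

1. Client $i$ privately draws a Haar-distributed $W_i\in G$. Its embedding $\mathbf r_i(X)$ is the indicator vector of the cell containing $W_iX$.
2. It uploads $\mathbf S_i=(n_i^c\mathbf p_i^c)_{c\in\mathcal C}$, with zeros for absent classes.
3. The server returns
$$
\mathbf q_i^c=\sum_j\alpha_{ij}\,n_j^c\mathbf p_j^c,\qquad
\alpha_{ij}=\frac{\exp(\cos(\mathbf S_i,\mathbf S_j)/\tau)}{\sum_{j'}\exp(\cos(\mathbf S_i,\mathbf S_{j'})/\tau)}.
$$
4. Client $i$ predicts $\arg\max_c\langle\mathbf r_i(X),\mathbf q_i^c\rangle$.

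Step 3 is the rule of [1], applied to whole count-weighted prototype sets instead of one class at a time. It needs no separate padding of missing classes.

### B. Plain FedProto Clients

A *plain client* has $L=1$, a private linear head, and the encoder $\mathbf r(x)=\exp(Wx)$, applied entrywise. The matrix $W\in\mathbb R^{d\times k}$ starts with private i.i.d. standard Gaussian entries.

In each round the client uploads its class counts and prototypes, and receives vectors $\mathbf q^c$. It then takes one gradient step of size $\eta$ on

$$
\mathcal L_{ce}+\tfrac12\sum_{c:\,n^c>0}\|\mathbf p^c(W)-\mathbf q^c\|^2, \tag{2}
$$

where $\mathcal L_{ce}$ is the cross-entropy loss. After training, it receives one last prototype set and predicts the class of the nearest $\mathbf q^c$, as in [2].

## V. Statistical Analysis

### A. Assumptions

Write the state of a client as $(W_t,\theta_t)$. Here $\theta_t$ contains the biases, later layers, normalization statistics, random seeds and past messages. Let $\mathbf X$ be the matrix of its training inputs, placed side by side.

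**Assumption 1 (Access through the first layer).** The state $\theta_{t+1}$ and the outgoing message are functions of $\theta_t$, the incoming message, the labels and $W_t\mathbf X$. The final prediction at $X$ is a function of the final $\theta$ and $WX$.

**Assumption 2 (Equivariant update).** Let $\Gamma_t=E_t\mathbf X^\top$, where $E_t$ is a function of $\theta_{t+1}$. Then $W_{t+1}=U_t(W_t,\Gamma_0,\dots,\Gamma_t;\theta_{t+1})$, and for all $g\in G$,

$$
U_t(Wg,\Gamma_0g,\dots,\Gamma_tg;\theta)=U_t(W,\Gamma_0,\dots,\Gamma_t;\theta)\,g .
$$

**Assumption 3 (Private initialization).** The matrix $W_0$ is independent of $\theta_0$, of all data, and of the randomness of the other parties. For all $g\in G$, $W_0g$ has the same law as $W_0$.

We call a protocol *$G$-blind* if its clients satisfy these assumptions. The server is unrestricted.

By the chain rule, the gradient of any loss of $W\mathbf X$ has the form $E\mathbf X^\top$. The model therefore includes FedAPA, with its contrastive losses, padding and warm-up. It also allows clients to exchange logits, individual embeddings or later layers. There are three main cases:

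1. SGD, with any momentum and weight decay, and Gaussian or Haar initialization gives $G=O(k)$.
2. Suppose the public part of $W_0$ has its rows in a fixed $s$-dimensional subspace, and the private part is isotropic. Then SGD gives $G=O(k-s)$, acting on the complement. Public inputs lying in that subspace may be appended to $\mathbf X$.
3. SGD or Adam with i.i.d. symmetric initial entries gives the group $B_k$ of signed permutations.

### B. Statistical Results

**Theorem 1 (Exact limit).** Let $n\ge1$.

(a) Every $G$-blind protocol satisfies $\operatorname{err}(\mathcal A;\Pi)\ge R_n(\Pi,G)$, whatever the number of peers and their sample sizes.

(b) Suppose the input distribution is almost surely nonatomic and each peer has $n+1$ samples. Run Algorithm 1 with $\tau=1/\log^2N$, and let $b\to\infty$ slowly enough that $(|\mathcal C|d)^{n+1}/N\to0$. Then its error tends to $R_n(\Pi,G)$ as $N\to\infty$.

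Peers can thus convey everything about the population except its orientation, which each client must learn from its own data. Similarity weighting extracts all of the available information in one round.

Algorithm 1 uses a common quantizer after the private layer. The next result needs no common component other than the activation function.

**Theorem 2 (Plain clients are universal).** Let $L=1$ and $k\ge2$. Let $\mathcal A$ be any $O(k)$-blind protocol in which every client has at least three samples. There are protocols $\mathcal A_1,\mathcal A_2,\dots$ with plain clients, the same $N$ and the same sample sizes, such that

$$
\operatorname{err}(\mathcal A_j;\Pi)\longrightarrow\operatorname{err}(\mathcal A;\Pi)
$$

for every $\Pi$ whose input distributions have densities on the unit sphere. For such $\Pi$ and $n\ge3$, the infimum of the error over protocols with plain clients is therefore exactly $R_n(\Pi,O(k))$.

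Only the width, step size, number of rounds and server rule vary along this sequence. In this setting, deeper encoders, new losses and richer messages cannot lower the optimal error.

We next consider finite federations. Let labels be $\pm1$ and let $\Lambda\ge1$. Let $\mathcal P_\Lambda$ consist of the distributions with $\|X\|_F\le1$ for which $\mathbb E[y\mid X]$ is $\Lambda$-Lipschitz. Give each client $n$ samples from the same $P$, and define

$$
\mathcal E_G(N,n)=\inf_{\mathcal A\ G\text{-blind}}\ \sup_{P\in\mathcal P_\Lambda}\big(\operatorname{err}(\mathcal A;P)-\operatorname{err}^*(P)\big),
$$

where $\operatorname{err}^*$ is the Bayes error.

**Theorem 3 (Minimax rate).** Consider either of the following cases:

- $G=O(\kappa)$ acts on $\kappa$ coordinates, where $2\le\kappa\le k$, and $H=\kappa^2\log(\Lambda^2n)$.
- $G=B_k$, $\kappa=k\ge2$, and $H=k\log k$.

There is an absolute constant $C_0$ such that, if $\Lambda^2n\ge C_0\kappa^4$, then for every $N\ge1$,

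$$
\mathcal E_G(N,n)\asymp\min\left\{1,\ \Big(\frac{\Lambda^D}{Nn}\Big)^{\frac1{D+2}}+\sqrt{\frac Hn}\right\}. \tag{3}
$$

The implied constants are absolute. One round of prototype exchange achieves the upper bound.

The first summand is the rate for pooling all raw data. The second is the price of private initialization, and it does not depend on $N$. For small excess error $\varepsilon$, a lone client needs a sample size that scales as $\varepsilon^{-(D+2)}$. A large federation reduces this to $\kappa^2/\varepsilon^2$ under $O(\kappa)$, up to a logarithm, and cannot reduce it further.

On some tasks there is no saving at all.

**Theorem 4 (Zero gain).** Let $L=1$, let $y$ be uniform on $\{\pm1\}$, and let $x\mid y\sim\mathcal N(y\mu,I_k)$ with $\|\mu\|=\rho$.

(a) For every $\mu$, no $O(k)$-blind protocol has smaller error than the local rule $\operatorname{sign}\langle x_0,\sum_{l\le n}y_lx_l\rangle$.

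(b) If $G$ contains all coordinate sign changes and $\mu\in\{\pm\rho/\sqrt k\}^k$, every $G$-blind protocol has error at least $\frac12-\rho^2\sqrt{n/(2k)}$.

The last result uses the following hypothesis [16, Assumption 2.1].

**Assumption 4 (Local pseudorandom generators).** For every $s>1$ there are a constant $L$ and a predicate $\varphi:\{0,1\}^L\to\{0,1\}$ with the following property. Draw a uniform $z\in\{0,1\}^k$ and $k^s$ independent uniform $L$-tuples $I$ of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes the bits $\varphi(z_I)$ from uniform bits with advantage above $1/3$.

**Theorem 5 (Efficient protocols).** Under Assumption 4, for every integer $a\ge1$ there are noiseless binary tasks $P_z$, $z\in\{0,1\}^k$, with the following properties.

(a) Fix $\gamma>0$. No permutation-blind protocol with total running time $\operatorname{poly}(k)$ and $n=k^a$ has error at most $\frac12-\gamma$ on every $P_z$ for all large $k$.

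(b) With a common first layer, averaging the prototypes of $\operatorname{poly}(k)$ clients with one sample each gives error at most $e^{-k}$ in polynomial time.

## VI. Numerical Evaluation

Table II evaluates Theorem 4(b) for a fully connected encoder at the input size of [1], with $\rho=3$. These are values for the Gaussian model, not measurements on CSI. In the last column every client uses $W=I$. The count-weighted difference of the two class prototypes, averaged over clients, then converges to a positive multiple of $\mu$.

**Table II. Error for $k=242{,}000$.**

| Local samples | Any blind protocol, any $N$ | Common first layer, $N\to\infty$ |
|---|---|---|
| 10 | at least 45.9% | 0.135% |
| 100 | at least 37.0% | 0.135% |
| 400 | at least 24.1% | 0.135% |

## VII. Discussions

### A. Scope of the Lower Bounds

The convolutional networks in [1] begin with single-channel $3\times3$ filters. Their first layer has $k=9$, so the obstruction is small. Our results neither contradict nor explain the gains measured there. Augmentations and skip connections that use raw input coordinates can violate Assumption 1.

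### B. Cost of the Optimal Protocols

The upper bounds in Theorems 1 and 3 use exponentially large embeddings, and approaching the limit can take exponentially many clients. Theorem 2 gives no bound on width, rounds or precision. It uses the squared loss (2) and exponential activations. We do not claim that FedAPA as published attains (1). Theorem 5 indicates that the sample savings cannot always be obtained efficiently.

### C. Design and Privacy

Publishing $s$ input directions replaces $k^2$ by $(k-s)^2$ in (3). A common first layer of full column rank removes the second term, while later layers may still differ.

The proof of Theorem 2 also shows that an active server can learn a client's labeled Gram matrix. Like gradients [18], prototypes should not be presumed private.

## VIII. Conclusion

Prototype exchange between privately initialized networks is worth exactly as much as knowing the population of tasks up to the symmetry of the first layer. Similarity-weighted aggregation attains this value, and so can plain FedProto clients with a suitable server. The remaining need for site-specific data is governed by the size of the symmetry group. Finding efficient servers that approach the limit on structured tasks remains open.

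## Appendix A. Statistical Analysis

### A. Proof of Theorem 1

**Lemma 1 (Separate rotations).** Fix all data and $g\in G$. In a $G$-blind protocol, multiplying the training and test inputs of one client by $g$ leaves the joint law of all messages and predictions unchanged.

*Proof.* Compare the runs started from $(W_0,\mathbf X)$ and $(W_0g^\top,g\mathbf X)$, with all other randomness equal. Suppose that at step $t$ their states are $(W_t,\theta_t)$ and $(W_tg^\top,\theta_t)$, and that all earlier messages agree.

Since $W_tg^\top g\mathbf X=W_t\mathbf X$, Assumption 1 gives the same $\theta_{t+1}$ and the same outgoing message. The two gradients are $\Gamma_t$ and $\Gamma_tg^\top$, so Assumption 2 continues the induction. The predictions agree as well. By Assumption 3, replacing $W_0g^\top$ with $W_0$ does not change the law of the second run. ∎

*Part (a).* By Lemma 1, we may apply an independent Haar element to the inputs of client 1. The peers' data and all internal randomness are independent of the resulting samples. The protocol is thus a randomized predictor of the form in (1).

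*Part (b).* Let $z$ list the labeled cells of the $n$ training samples, and let $a$ be the test cell. Let $\pi(z,a,c)$ be the joint probability of $z$, $a$ and $y_0=c$. The partitions are nested and generate the Borel sets. By martingale convergence, the Bayes error given $(z,a)$ tends to $R_n(\Pi,G)$.

By nonatomicity, the $n+1$ cells are distinct with probability tending to one. We work on this event.

*Step 1: The softmax is a vote.* Only peers with a sample in cell $a$ affect the prediction. For such a peer, $\langle\mathbf S_1,\mathbf S_j\rangle\le n$ and $\|\mathbf S_j\|^2\ge n+1$. Its cosine is therefore at most $\sqrt{n/(n+1)}$, with equality exactly when

$$
\mathbf S_j=\mathbf S_1+e_{(c,a)}\quad\text{for some }c. \tag{4}
$$

Otherwise the inner product is at most $n-1$, or the squared norm is at least $n+3$. The cosine is then smaller by at least some $\Delta_n>0$ depending only on $n$.

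Let $M_c$ count the peers satisfying (4) with class $c$. Up to a common positive factor, the score of class $c$ is $M_c$ plus a remainder in $[0,N(n+1)e^{-\Delta_n/\tau}]$. For large $N$ the remainder is below one, so the predicted class maximizes $M_c$.

*Step 2: The vote is consistent.* By exchangeability, $M_c$ is binomial with parameters $N-1$ and $(n+1)!\,\pi(z,a,c)$. Hence $\hat\pi=M_c/((N-1)(n+1)!)$ is unbiased for $\pi$, with variance at most $\pi/(N-1)$. The excess error over the Bayes rule given $(z,a)$ is at most

$$
o(1)+\sum_{z,a,c}\mathbb E|\hat\pi-\pi|\le o(1)+\sqrt{\frac{(|\mathcal C|d)^{n+1}}{N-1}}\longrightarrow0,
$$

where the sum is over distinct cells and we used Cauchy–Schwarz. ∎

### B. Proof of Theorem 2

We first show that the response of a single neuron determines a client's labeled data up to an orthogonal map.

For unit vectors $x_1,\dots,x_n$ with Gram matrix $K$, put

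$$
Z(w)=\sum_le^{\langle w,x_l\rangle},\qquad \pi_l=e^{\langle w,x_l\rangle}/Z(w).
$$

Let $w(s)$ solve $\dot w=\nabla\log Z(w)$ with $w(0)=w$. Define its *response curve* by

$$
Y_w(s)=\Big(\sum_{l:\,y_l=c}e^{\langle w(s),x_l\rangle}\Big)_{c\in\mathcal C}.
$$

Call $w$ *regular* if $\pi(s)$ converges to a vertex of the simplex. This depends only on $K$ and $z=(\langle w,x_l\rangle)_l$.

**Lemma 2 (Identification).** Suppose that for each $l$ the numbers $1-K_{lm}$, $m\ne l$, are linearly independent over $\mathbb Q$. Then the regular vectors form a nonempty open set, and $Y_w$ determines whether $w$ is regular. If it is, $Y_w$ measurably determines $K$, the labels and $z$, up to a common permutation of the samples.

*Proof.* The curve determines $Z(w(s))$, and hence

$$
F(s)=\frac{d}{ds}\log Z=\Big\|\sum_l\pi_lx_l\Big\|^2 .
$$

The $x_l$ are distinct unit vectors, so $F(s)\to1$ exactly when $w$ is regular.

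*Step 1: Linearize at a vertex.* Consider the vertex of sample $n$, and use the coordinates $\pi=(\pi_l)_{l<n}$. Put $a_l=1-K_{ln}>0$ and $M_{lm}=\langle x_l-x_n,x_m-x_n\rangle$. Differentiation gives

$$
\dot\pi_l=\pi_l\big(-a_l+a^\top\pi+(M\pi)_l-\pi^\top M\pi\big),\qquad F=1-2a^\top\pi+\pi^\top M\pi. \tag{5}
$$

Thus every vertex is attracting. The regular set is therefore open, and it contains large multiples of $x_n$.

We use Poincaré's theorem [17]. It states that an analytic vector field is locally analytically conjugate to its linear part if the convex hull of its eigenvalues avoids zero and there is no resonance. A resonance is a relation $\lambda_l=\sum_m\alpha_m\lambda_m$ with nonnegative integers $\alpha_m$ of sum at least two. The conjugacy tangent to the identity is unique.

The eigenvalues here are the $-a_l$, so the theorem applies. Write the conjugacy as $\pi=\zeta+O(\|\zeta\|^2)$, where $\dot\zeta_l=-a_l\zeta_l$. Matching quadratic terms in (5) gives

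$$
\pi_l=\zeta_l\Big(1-\sum_m\big(1+M_{lm}/a_m\big)\zeta_m\Big)+O(\|\zeta\|^3).
$$

In $F$, the coefficient of $\zeta_l$ is therefore $-2a_l$. For $l\ne m$, the coefficient of $\zeta_l\zeta_m$ is

$$
2(a_l+a_m)+2M_{lm}\Big(1+\frac{a_l}{a_m}+\frac{a_m}{a_l}\Big). \tag{6}
$$

*Step 2: Read the expansion.* On a trajectory converging to this vertex, $\zeta_l=b_le^{-a_ls}$. For large $s$, the functions $F$ and $\pi_l$ are absolutely convergent series in $e^{-(\alpha^\top a)s}$. The exponents $\alpha^\top a$ are distinct, and only finitely many lie below any bound. The nonzero terms can thus be extracted by successive limits, which is a measurable operation.

By (5), $\dot\pi_l/\pi_l+a_l$ decays exponentially. Hence $e^{a_ls}\pi_l(s)$ has a positive limit, and uniqueness of the expansion shows that this limit is $b_l$.

Every $a_l$ therefore occurs in $F$. By rational independence, the $a_l$ are exactly those positive exponents of $F$ that are not sums of two or more of its positive exponents. Their coefficients give $b$, and (6) then gives the off-diagonal entries of $M$. This determines $K$, because $K_{lm}=1-a_l-a_m+M_{lm}$.

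*Step 3: Recover the state and labels.* The matrix $K$ determines (5) and its conjugacy. Together with $b$, it gives $\pi(s)$ for large $s$, and hence $\pi(0)$ by uniqueness of solutions. Then $z_l=\log(Z(w)\pi_l(0))$ for every sample.

The class share $Y_w^c/Z$ tends to one exactly for $c=y_n$. For any other $c$, its expansion contains the exponent $a_l$ exactly when $y_l=c$. ∎

*Proof of Theorem 2.* We work under a reference law in which all inputs are independent and uniform on the sphere, and all labels are independent and uniform. The hypothesis of Lemma 2 holds almost surely. Indeed, given $x_l$, the numbers $K_{lm}$ are independent and have no atoms.

*Step 1: Reduce to Gram matrices.* Let each client shuffle its samples before running $\mathcal A$. This does not change the error.

Two row sums of a client's Gram matrix differ by $\langle x_l-x_m,\sum_{j\ne l,m}x_j\rangle$. With at least three samples, this is almost surely nonzero. We may therefore index samples by increasing row sum, which removes the permutation in Lemma 2.

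Let $\mathcal K$ list the labeled Gram matrices of all clients. For client 1, let $K$ be its Gram matrix and $t=(\langle x_0,x_l\rangle)_l$. Tuples with equal Gram matrices differ by an orthogonal map. By Lemma 1, the prediction of $\mathcal A$ has the same conditional law as a measurable function $\Psi(\mathcal K,t,U)$, where $U$ is an independent uniform variable.

It suffices to construct plain protocols that agree with $\Psi$ with reference probability tending to one. The law of the data under any admissible $\Pi$ is absolutely continuous with respect to the reference law, so the same convergence then holds under $\Pi$. Fix $\varepsilon>0$.

*Step 2: Represent $\Psi$ by prototypes.* For an initial row $w$ of client 1, we have $z\sim\mathcal N(0,K)$ and

$$
\mathbb E\big[e^{\langle w,x_0\rangle}\mid z\big]=e^{(1-t^\top K^+t)/2}\,e^{z^\top K^+t}, \tag{7}
$$

where $K^+$ is the pseudoinverse. The regular values of $z$ form a nonempty relatively open subset $\mathcal O$ of the range of $K$. For a rational combination $\phi$ of indicators of rational boxes, define

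$$
T_\phi(t)=\mathbb E\big[\phi(z)\mathbf 1_{\mathcal O}(z)e^{z^\top K^+t}\big].
$$

These functions are dense among continuous functions on the compact set of possible $t$. To see this, suppose a signed measure $\nu$ annihilates all of them. Then $\int e^{z^\top K^+t}d\nu(t)$ vanishes on $\mathcal O$, and by analyticity on the whole range of $K$. Since $\nu$ is supported in that range, $\nu=0$. The Hahn–Banach theorem gives density.

Given $(\mathcal K,U)$, approximate each indicator $\mathbf 1\{\Psi=c\}$ in probability by such a function. We obtain a tuple $(\phi^c)_c$ for which $\Psi$ uniquely maximizes $T_{\phi^c}(t)$ with conditional probability at least $1-\varepsilon$. Choose the first such tuple in a fixed enumeration, so that the choice is measurable.

Let $z_1,\dots,z_d$ correspond to the initial rows of client 1, and set

$$
\mathbf v^c=\frac1d\big(\phi^c(z_j)\mathbf 1_{\mathcal O}(z_j)\big)_{j\le d}.
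$$

By (7) and the law of large numbers, $\langle\exp(W_0x_0),\mathbf v^c\rangle$ tends to $T_{\phi^c}(t)$ times a positive factor independent of $c$. The probability that every client has a regular row also tends to one as $d\to\infty$. Finally,

$$
\|\mathbf r-\gamma\mathbf v^c\|^2=\|\mathbf r\|^2-2\gamma\langle\mathbf r,\mathbf v^c\rangle+\gamma^2\|\mathbf v^c\|^2 .
$$

We can therefore fix a large $d$, and then a small $\gamma>0$, such that the following holds with probability at least $1-2\varepsilon$. Every client has a regular row, and $\gamma\mathbf v^\Psi$ is strictly nearest to $\exp(W_0x_0)$ among the $\gamma\mathbf v^c$.

*Step 3: Use finitely many observations.* Put $V=(\gamma\mathbf v^c)_c$, with $V=0$ if some client has no regular row. By Lemma 2, $V$ is a measurable function of $U$ and the response curves of all $Nd$ initial rows.

The curves are continuous, so their values at rational times suffice. By martingale convergence and the density of continuous functions, $V$ is a limit in probability of continuous functions of $U$ and finitely many such values. Choose one, $\tilde V$, for which the prototype of class $\Psi$ is strictly nearest with probability at least $1-3\varepsilon$. Let $s_*$ be the largest time it uses.

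*Step 4: Obtain the observations by training.* For each client and row $j$, the server knows $Z(w_j)=\sum_cn^cp_j^c$. It sends

$$
q_j^c=p_j^c\pm\frac{\beta\,n^c}{\eta\,Z(w_j)}.
$$

The gradient step on (2) becomes

$$
w_j\leftarrow w_j\pm\beta\nabla\log Z(w_j)-\eta\nabla_{w_j}\mathcal L_{ce}.
$$

The server uses the plus sign for $\lceil s_*/\beta\rceil$ rounds, and then the minus sign for equally many.

For fixed $\beta$, letting $\eta\to0$ gives Euler's scheme for the flow, followed by Euler's scheme for its reversal. The field $\nabla\log Z$ is bounded and Lipschitz. As $\beta\to0$, the uploads therefore converge to the required curve values, and the final first layer converges to $W_0$.

The server draws $U$ and sends, as its last message, $\tilde V$ evaluated at these uploads. The function $\tilde V$ is continuous and the inequalities in Step 3 are strict. For small enough $\beta$ and then $\eta$, client 1 predicts $\Psi$ with probability at least $1-4\varepsilon$.

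This proves the emulation claim. Applying it to Algorithm 1 and using Theorem 1 gives the last assertion. ∎

### C. Proof of Theorem 3

Put $B=\Lambda^2n$ and $\varepsilon_0=(\Lambda^D/(Nn))^{1/(D+2)}$. Let $f=\mathbb E[y\mid X]$, extended to a $\Lambda$-Lipschitz function from the unit ball to $[-1,1]$. A classifier $\psi$ has excess error $\mathbb E[|f|\mathbf 1\{\psi\ne\operatorname{sign}f\}]$.

*Step 1: Construct the protocol.* Set $\varepsilon=\max\{3\varepsilon_0,n^{-1/2}\}$ and $\delta=\varepsilon/\Lambda$. The upper bound is trivial unless $\varepsilon\le1$, so assume this. Take a $\delta$-net $\mathcal V$ of the unit ball with $|\mathcal V|\le(3/\delta)^D$, and write $[X]$ for the nearest net point.

Joining net points within distance $2\delta$ gives a connected graph. If $f$ is rounded to multiples of $\varepsilon$, its values differ by at most $3\varepsilon$ along an edge. Counting along a spanning tree gives at most $(2/\varepsilon+2)7^{|\mathcal V|}$ possible roundings. Clip them to $[-1,1]$ and compose them with $[\cdot]$. The resulting class $\mathcal F$ approximates every $f$ within $3\varepsilon/2$, and $\log|\mathcal F|\lesssim(3/\delta)^D$.

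For $O(\kappa)$, let $G_\delta$ be an operator-norm $\delta$-net of size at most $(3/\delta)^{\kappa^2}$. For $B_k$, take the whole group, which has size $2^kk!$. In both cases $\log|G_\delta|\lesssim H$.

Each client draws a Haar $W_i\in G$, embeds $X$ as the indicator of $[W_iX]$, and uploads count-weighted prototypes. These reveal its labeled net points. The server minimizes the total squared loss over the class $\mathcal H$ of tuples

$$
h_i(v)=\tilde f(g_i^{-1}v),\qquad \tilde f\in\mathcal F,\quad g_1,\dots,g_N\in G_\delta,
$$

breaking ties uniformly. It returns $\mathbf q_i^{\pm}=\pm(\hat h_i(v))_{v\in\mathcal V}$. Nearest-prototype prediction then gives $\operatorname{sign}\hat h_i([W_iX])$.

*Step 2: Bound its error.* Condition on the $W_i$, and define

$$
\Delta(h)=\frac1N\sum_i\mathbb E\big(h_i([W_iX])-f(X)\big)^2 .
$$

Choosing each $g_i$ nearest to $W_i$ gives $\|g_i^{-1}[W_iX]-X\|_F\le2\delta$. Hence some $h^*\in\mathcal H$ has $\Delta(h^*)\le16\varepsilon^2$.

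For one sample, let $\xi=(y-h_i)^2-(y-f)^2$. Then $|\xi|\le4$ and $\mathbb E\xi^2\le16\,\mathbb E\xi$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{-\xi/32}\le e^{-\mathbb E\xi/64}$. The average $\hat\Delta(h)$ of $\xi$ over all samples thus satisfies

$$
\mathbb E\exp\Big(\tfrac{Nn}{64}\big(\Delta(h)-2\hat\Delta(h)\big)\Big)\le1 .
$$

Sum over $\mathcal H$, apply Jensen's inequality, and use $\hat\Delta(\hat h)\le\hat\Delta(h^*)$. This yields

$$
\mathbb E\Delta(\hat h)\le32\varepsilon^2+\frac{64(\log|\mathcal F|+N\log|G_\delta|)}{Nn}\lesssim\varepsilon_0^2+\frac Hn .
$$

Excess classification error is at most the $L^2$ error, and the clients are exchangeable. The upper bound follows.

*Step 3: The pooled lower bound.* This is Assouad's argument. Now let $\varepsilon=\min\{1,\varepsilon_0\}/4$. Choose $J\ge(\Lambda/(2\varepsilon))^D$ points of the unit ball at mutual distance at least $2\varepsilon/\Lambda$. Make $X$ uniform on them, and give $f$ independent values $\pm\varepsilon$.

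Flipping one sign changes the law of all $Nn$ samples by a Kullback–Leibler (KL) divergence of at most $3Nn\varepsilon^2/J\le3/32$. By Pinsker's inequality, every method misjudges each sign with probability at least $1/4$. Its average excess error is therefore at least $\varepsilon/4$.

*Step 4: Pack an orbit.* Put $m=\lfloor\kappa/2\rfloor$, and now let $\delta=10^6\kappa\sqrt{H/B}$. We claim that, for large $C_0$, $\delta\le\sqrt m$ and there are $J\ge2$ orthogonal projections of rank $m$ on $\mathbb R^\kappa$ such that:

- they are conjugate under $G$;
- their Frobenius distances are at least $\delta$;
- $\log J\ge c_1H$ for an absolute constant $c_1>0$.

For $B_k$, take a perfect matching of the first $2m$ coordinates. Project onto the span of the vectors $e_i\pm e_j$, with one sign per pair. This gives $(2m)!/m!\ge(m+1)^m$ conjugate projections at distance at least $1/2$. Also $\delta\le1/2$ when $C_0$ is large.

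For $O(\kappa)$, let $A_Y$ project onto the graph of an $m\times m$ matrix $Y$ with $\|Y\|_{op}\le1$. On the first $2m$ coordinates,

$$
\begin{pmatrix}-Y'&I\end{pmatrix}(A_Y-A_{Y'})\begin{pmatrix}I\\Y\end{pmatrix}=Y-Y',
$$

so $\|A_Y-A_{Y'}\|_F\ge\frac12\|Y-Y'\|_F$.

Give $Y$ independent $\mathcal N(0,1/(16m))$ entries. The standard Gaussian bound $\mathbb E\|Y\|_{op}\le1/2$ shows that $\|Y\|_{op}\le1$ with probability at least $1/2$. Bounding the density by its maximum, any Frobenius ball of radius $2\delta$ has probability at most $(14\delta/\sqrt m)^{m^2}$. A maximal $2\delta$-separated set therefore has size

$$
J\ge\tfrac12\big(\sqrt m/(14\delta)\big)^{m^2}.
$$

Since $m\ge\kappa/3$ and $\kappa\le B^{1/4}$, we have $\sqrt m/\delta\gtrsim B^{1/8}/\sqrt{\log B}$. The claim follows for large $C_0$.

*Step 5: Build separated tasks.* Now let $\varepsilon=c\min\{1,\sqrt{H/n}\}$ with $c\le1/2$. Put $\omega=\Lambda/(2\varepsilon)$, so that $\omega\ge\sqrt{B/H}$.

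Draw $x\sim\mathcal N(0,\sigma^2I_\kappa)$ with $\sigma^2=1/(200\kappa)$, conditioned on $\|x\|\le1$. The conditioning removes probability at most $1/200$. Place $x$ in the $\kappa$ coordinates of the first column of $X$ on which $G$ acts, and set all other entries to zero. For each projection $A$ from Step 4, define $P_A\in\mathcal P_\Lambda$ by

$$
\mathbb E[y\mid X]=\varepsilon f_A(x),\qquad f_A(x)=\sin(\omega\,x^\top Ax).
$$

For symmetric $M$ with $\|M\|_F\ge\delta$, and for $t\ge\omega$, the characteristic function of a Gaussian quadratic form gives

$$
|\mathbb E\cos(t\,x^\top Mx)|\le(1+4t^2\sigma^4\|M\|_F^2)^{-1/4}+\tfrac1{100}\le\tfrac1{50}.
$$

For distinct $A,A'$, this applies to $A$, $A'$, $A-A'$ and $A+A'$. Expanding products of sines yields

$$
|\mathbb Ef_Af_{A'}|\le0.02,\qquad \mathbb E|f_Af_{A'}|\ge\mathbb Ef_A^2f_{A'}^2\ge0.235 .
$$

Wherever $f_Af_{A'}<0$, a classifier disagrees with one of the two Bayes rules. Its excess errors on $P_A$ and $P_{A'}$ therefore sum to at least

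$$
\varepsilon\,\mathbb E\max\{-f_Af_{A'},0\}\ge\varepsilon/10. \tag{8}
$$

*Step 6: Remove the peers.* Fix one task $P$ of this family, and draw all peers' data from it. The protocol becomes a randomized learner acting on the $n$ samples of client 1. The tasks lie in one $G$-orbit. By Lemma 1, this learner's expected excess error on every $P_A$ equals the protocol's excess error on $P$.

For $n$ samples, the pairwise KL divergences are at most $6n\varepsilon^2$. This is at most $(\log J)/10$ when $c$ is small. Fano's inequality, or Pinsker's when $J=2$, shows that every estimator of a uniformly random $A$ fails with probability at least $1/4$.

Estimate $A$ by the task on which the learned classifier has least excess error. By (8), a failure implies true excess error at least $\varepsilon/20$. The protocol's excess error on $P$ is thus at least $\varepsilon/80$. Together with Step 3, this proves (3). ∎

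### D. Proof of Theorem 4

*Part (a).* In (1), the vector $g\mu$ is uniform on the sphere of radius $\rho$. Put $S=\sum_{l\le n}y_lx_l$. The posterior probability of $y_0$ is proportional to $\mathbb E_g\exp\langle g\mu,S+y_0x_0\rangle$, which is nondecreasing in $\|S+y_0x_0\|$. Hence $\operatorname{sign}\langle x_0,S\rangle$ is a Bayes rule. Its error is invariant under rotations, so Theorem 1(a) applies.

*Part (b).* Let $V=b\xi+Z$, where $\xi$ is a uniform sign and $Z$ is standard normal. Then

$$
\mathbb E\tanh^2(bV)=e^{-b^2/2}\,\mathbb E[\sinh(bZ)\tanh(bZ)]\le e^{-b^2/2}\,\mathbb E[bZ\sinh(bZ)]=b^2. \tag{9}
$$

Apply Theorem 1(a) to the group of sign changes, and put $a=\rho/\sqrt k$. Given the training data, the signs of the mean are independent, with expectations $u_j=\tanh(aS_j)$. By (9), $\mathbb Eu_j^2\le na^2$.

Given also $y_0=\pm1$, the test coordinates are independent. Their densities are $\chi(x)(1\pm u_j\tanh(ax))$, where $\chi$ is the density of $a\xi+Z$. By (9), the Hellinger affinity of these two densities is at least $1-a^2u_j^2$.

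The total variation distance between the two product laws is therefore at most $(2a^2\sum_ju_j^2)^{1/2}$. Its expectation is at most $\rho^2\sqrt{2n/k}$. The Bayes error is half of one minus this expected distance, which gives the bound. ∎

### E. Proof of Theorem 5

Apply Assumption 4 with $s=a+3$. Under $P_z$, let $X=(e_{I_1},\dots,e_{I_L})$ for a uniform tuple $I$ of distinct indices, and let $y=\varphi(z_I)$.

*Part (a).* Suppose such a protocol exists. We build a distinguisher that performs $k$ trials for each $w\in\{0,\dots,k\}$. Each trial has three stages:

1. Generate the peers' data from $P_{z'}$, where $z'=1^w0^{k-w}$.
2. Run the protocol, giving client 1 a fresh block of $k^a$ challenge samples.
3. Test its classifier on $k$ further challenge samples.

The distinguisher accepts if some test error is at most $\frac12-\frac\gamma4$. It runs in polynomial time and uses at most $k^{a+3}$ samples for $k\ge3$.

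If the labels are uniform, Hoeffding's inequality and a union bound show that it accepts with probability $o(1)$.

If the labels come from $z$, take $w$ to be the Hamming weight of $z$. Then $P_z$ and $P_{z'}$ differ by a coordinate permutation. By Lemma 1, each of these trials has expected error at most $\frac12-\gamma$. By Markov's inequality, it yields a classifier with error at most $\frac12-\frac\gamma2$ with probability at least $\gamma$. The trials are independent given $z$, so the distinguisher accepts with probability $1-o(1)$. This contradicts Assumption 4.

*Part (b).* Use the identity as the first layer, embed $X$ as the indicator of its tuple, and take $N=k^{L+1}$. Average the count-weighted prototypes and predict by the largest inner product. Every tuple held by some client is then labeled correctly. A fresh tuple is unseen with probability at most $(1-k^{-L})^N\le e^{-k}$. ∎
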